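\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\def\H{\mathcal{H}}
\def\M{\mathfrak{M}}
\def\U{\mathcal{U}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Jm}{J_{\mathrm{m}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp limits on broadcasting the discontinuity jumps of the quantum relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Shirokov's monotonicity theorem, a discontinuity jump $J$ of the quantum relative entropy produces a total jump of at most $NJ$ at the $N$ outputs of a broadcast channel. For finite input dimension $d\geq2$ and $N\geq d-1$ we improve this bound to $(d-2)J+\max\{J,(N-d+2)\Jm\}$, where $\Jm$ is the supremum of the jumps seen by fixed measurements. The new bound is attained for every value of $\Jm/J$. In infinite dimensions we construct a jump which no fixed measurement sees, but which can be delivered in full to any finite number of receivers. For an infinite sequence of receivers the upper limit of the jumps is always at most $\Jm$.
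\end{abstract}

\section{Introduction}

The quantum relative entropy $D(\rho\|\sigma)$ is lower semicontinuous, but it is not continuous even for a qubit. Let $\{\rho_n\}$ and $\{\sigma_n\}$ be sequences of states of a system $A$ with trace norm limits $\rho_0$ and $\sigma_0$. We always assume that $D(\rho_0\|\sigma_0)<+\infty$. For a channel $\Phi$ put
$$
\Delta_n(\Phi)\doteq D(\Phi(\rho_n)\|\Phi(\sigma_n))-D(\Phi(\rho_0)\|\Phi(\sigma_0)),\qquad
J(\Phi)\doteq\limsup_{n\to+\infty}\Delta_n(\Phi).
$$
Thus $J\doteq J(\id)$ is the discontinuity jump at the input and $J(\Phi)$ is the jump at the output. Shirokov \cite{Sh1} proved that
\begin{equation}\label{sh}
J(\Phi)\leq J.
\end{equation}
In \cite{Sh2} he showed that the loss of relative entropy is lower semicontinuous jointly in the states and the channel, which again gives (\ref{sh}).

In this article we determine how far (\ref{sh}) can be improved when there are several receivers. Channels $\Phi_1,\dots,\Phi_N$ are \emph{compatible} if they are the marginals of one channel $A\to B_1\dots B_N$. A channel is \emph{$N$-extendible} if $N$ copies of it are compatible. By (\ref{sh}), the jump of the sum of the $N$ output relative entropies is at most $NJ$. For classical states this bound is attained by copying. So an improvement should involve the \emph{measured jump}
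$$
\Jm\doteq\sup_M J(M),
$$
where $M$ runs over all POVMs, regarded as maps from states to probability measures. Like the channel in (\ref{sh}), the POVM does not depend on $n$.

It may happen that $\Jm<J$. Let $\varphi_n=\sqrt{1-1/n}\,|0\rangle+\sqrt{1/n}\,|1\rangle$ and
\begin{equation}\label{qubit}
\rho_n=|0\rangle\langle0|,\qquad \sigma_n=(1-e^{-n})|\varphi_n\rangle\langle\varphi_n|+e^{-n}I/2.
\end{equation}
Then $J=1$, while $\Jm=0$ by Lemma \ref{asym} below. Discontinuities of this kind are known, see e.g.\ \cite{Weis}. Our question is how many receivers can share them.

For input dimension $d$ and $N\geq d-1$ the answer is the inequality
\begin{equation}\label{main}
\limsup_{n\to+\infty}\sum_{i=1}^N\Delta_n(\Phi_i)\leq(d-2)J+\max\{J,\,(N-d+2)\Jm\},
\end{equation}
which is attained for every value of $\Jm/J$ (Theorem \ref{t1}). In particular, a jump invisible to all measurements can reach $d-1$ receivers simultaneously and in full, but never $d$ of them. An $N$-extendible channel retains at most the fraction $(d-1)/N$ of such a jump. For a qubit the bound is $\max\{J,N\Jm\}$: nothing is better than either handing the qubit to one receiver or measuring it and announcing the outcome. If $d$ is finite and only the second argument varies, the total jump is at most $J$ (Proposition \ref{p1}).

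In infinite dimensions the bound $NJ$ cannot be improved even when $\Jm=0$, and one pair of sequences shows this for all $N$ (Theorem \ref{t2}). Nevertheless, an infinite family of receivers cannot uniformly beat the measured jump (Theorem \ref{t3}).

Apart from \cite{Sh1,Sh2}, the closest results are the no-broadcasting theorem \cite{Bar}, its entropic forms \cite{LW}, and the theorems which approximate marginals of broadcast channels by measure-and-prepare channels \cite{Chi,BPH,QR,Kn}. Norm approximations do not control jumps, since $J(\Phi)$ is discontinuous in $\Phi$: in finite dimensions arbitrarily weak depolarizing noise removes all jumps. We use instead Frenkel's integral formula \cite{Fr,Jen} and exact relations between the kernels of limiting tests. Kernels of output states play a related role in the log-singularity method for the quantum capacity \cite{Sid,SD}.

\section{Preliminaries}

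\subsection{Basic notations}

The Hilbert space $\H_A$ and the output spaces of channels are separable. POVMs may have arbitrary outcome spaces. An \emph{effect} is an operator $P$ with $0\leq P\leq I$. The trace norm and the Hilbert--Schmidt norm are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$. We write $|k,a\rangle$ for the normalized sum of those standard basis vectors of $k$ qubits which contain exactly $a$ ones.

We describe both channels and POVMs by pairs $(V,\M)$, where $V$ is an isometry from $\H_A$ to a Hilbert space and $\M$ is a von Neumann algebra on that space. For a channel $A\to B$, $V$ is a Stinespring isometry and $\M=\mathfrak{B}(\H_B)\otimes I$. For a POVM, $V$ comes from a Naimark dilation $M(\cdot)=V^*\widetilde M(\cdot)V$, and $\M$ is the commutative algebra generated by the spectral measure $\widetilde M$. Compatible channels are described by a common isometry $V$ and mutually commuting algebras $\M_i$.

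\subsection{An integral formula for the jumps}

For any states $\rho$ and $\sigma$ we have
$$
D(\rho\|\sigma)=\int_0^{\infty}\left[\Tr(\rho-e^s\sigma)_++e^{-s}\,\Tr(\sigma-e^s\rho)_+\right]ds .
$$
Up to a change of variable this is Frenkel's formula \cite{Fr}, extended to infinite dimensions in \cite[Theorem 1]{Jen}. For probability measures it follows by integrating the densities. For a channel or POVM $\Phi$ put
\begin{equation}\label{F}
F^\Phi_n(s)\doteq\Tr(\Phi(\rho_n)-e^s\Phi(\sigma_n))_+=\max_{P}\Tr V^*PV(\rho_n-e^s\sigma_n),
\end{equation}
the maximum being over the effects in $\M$. This is a nonincreasing function of $s$. Since it is nonnegative, an optimal effect $P$ satisfies
\begin{equation}\label{opt}
\Tr V^*PV\sigma_n\leq e^{-s},\qquad F_n^\Phi(s)\leq\Tr V^*PV\rho_n .
\end{equation}
For fixed $T\geq0$ the dominated convergence theorem gives
\begin{equation}\label{tail}
\Delta_n(\Phi)=\int_T^\infty F_n^\Phi(s)ds-\int_T^\infty F_0^\Phi(s)ds+o(1).
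\end{equation}
The function $F_0^\Phi$ is integrable. Hence
\begin{equation}\label{tail+}
\limsup_{n\to+\infty}\int_T^\infty F_n^\Phi(s)ds\;\searrow\;J(\Phi)\qquad\text{as }T\to+\infty .
\end{equation}
Since $F_n^\Phi\leq F_n^{\id}$, this implies (\ref{sh}) and also $\Jm\leq J$.

\subsection{Limiting tests}

Fix a free ultrafilter $\U$ on $\mathbb N$. Whenever an ultrafilter is fixed, limits and the symbols $o$, $O$ refer to it, and assertions depending on $n$ are made for all $n$ in some set belonging to $\U$. Every sequence of effects then has a weak operator limit.

\begin{definition}\rm
Let a pair $(V,\M)$ and a sequence of positive numbers $u_n$ be given. Consider all weak limits $P=\lim P_n$ of effects $P_n\in\M$ such that $\Tr V^*P_nV\sigma_n=o(u_n)$. The supremum of their support projectors is denoted by $Z[u_n]$.
\end{definition}

Clearly, $Z[u_n]\in\M$, and $Z[u_n]\leq Z[u'_n]$ if $u_n=O(u_n')$. The following lemma resembles Flanders' lemma on matrix spaces of bounded rank \cite{Fl}.

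\begin{lemma}\label{step}
Let $Y$ be a projector commuting with $\M$ and $Q$ a projector on $\H_A$ such that $YV=YVQ$. Suppose that $w_n\doteq\Tr Q\sigma_n>0$, that $u_n=O(w_n)$ and that $Q\sigma_nQ/w_n\to\vartheta$ in the trace norm. Then $Z[u_n]YV$ vanishes on $\ker Q\oplus\supp\vartheta$.
\end{lemma}

\emph{Proof.} Let $P=\lim P_n$ be as in the definition. Since $YP_nY\leq P_n$, we have
$$
\Tr V^*YPYV\vartheta=\lim\frac{\Tr V^*YP_nYV\sigma_n}{w_n}\leq\lim\frac{\Tr V^*P_nV\sigma_n}{w_n}=0 .
$$
So every such $P$ vanishes on $YV(\supp\vartheta)$, and therefore $Z[u_n]$ does. On $\ker Q$ the operator $YV$ is already zero. $\Box$

\subsection{The measurement associated with a sequence}

Let $2\leq d=\dim\H_A<+\infty$, let $\sigma_n$ be invertible for $n\geq1$, and fix $\U$. Put $Q_0=I$. As long as $Q_{j-1}\neq0$, define
$$
\vartheta_j\doteq\lim\frac{Q_{j-1}\sigma_nQ_{j-1}}{\Tr Q_{j-1}\sigma_n},\qquad Q_j\doteq Q_{j-1}-\Pi_j,
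$$
where $\Pi_j$ is the support projector of the state $\vartheta_j$. The process stops with $Q_r=0$ for some $r\leq d$. It gives a projective measurement $\Pi=\{\Pi_j\}_{j=1}^r$, in which $\Pi_1$ is the support projector of $\sigma_0$. This is a noncommutative form of the lexicographic decomposition of a sequence of probability distributions \cite{BBD}.

Let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of $\sigma_n$. Put $Q_{r+1}=0$ and
$$
\ell_j\doteq-\ln\Tr Q_j\sigma_n\;\;(0\leq j<r),\qquad \ell_r\doteq\max\{\ell_{r-1},-\ln\lambda_2\},\qquad\ell_{r+1}\doteq+\infty .
$$
Then $0=\ell_0\leq\ell_1\leq\dots\leq\ell_{r+1}$. Let $j(s)=j$ for $s\in[\ell_{j-1},\ell_j)$. Finally, put
$$
\eta_n\doteq\|\rho_n-\rho_0\|_1+\|\sigma_n-\sigma_0\|_1+1/n,\qquad\tau(s)\doteq R(s)\rho_nR(s),
$$
where $R(s)$ is the spectral projector of $\sigma_n$ for the interval $[0,\min\{e^{-s},\eta_n\})$. The dependence of $\lambda_k$, $\ell_j$, $j(s)$, $R(s)$ and $\tau(s)$ on $n$ is suppressed.

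With a channel or POVM $(V,\M)$ we associate the projectors
$$
Z_j\doteq Z[e^{-\ell_{j-1}}],\qquad Z_1\geq Z_2\geq\dots\geq Z_{r+1}.
$$
Like the projectors $Q_j$, they do not depend on $n$.

\section{The main results}

\subsection{Finite-dimensional input}

\begin{theorem}\label{t1}
Let $2\leq d=\dim\H_A<+\infty$ and $N\geq d-1$.

{\rm A)} Inequality (\ref{main}) holds for all compatible channels $\Phi_1,\dots,\Phi_N$ (of any output dimensions) and all convergent sequences of states with $D(\rho_0\|\sigma_0)<+\infty$ and $J<+\infty$.

{\rm B)} For each $\theta\in[0,1]$ there are sequences with $J=1$, $\Jm=\theta$ and an $N$-extendible channel $\Phi$ such that (\ref{main}) is an equality for $\Phi_1=\dots=\Phi_N=\Phi$.
\end{theorem}

\emph{Proof.} A) We may assume that $\sigma_n$ is invertible for $n\geq1$. Indeed, replacing $\sigma_n$ by $(1-\delta_n)\sigma_n+\delta_nI/d$ increases $\Delta_n(\Phi)$ by at most $-\ln(1-\delta_n)$ for every channel or POVM $\Phi$. So it does not increase $J$ or $\Jm$ if $\delta_n\to0$. If the $\delta_n$ are small enough then, by lower semicontinuity, it does not decrease the l.h.s.\ of (\ref{main}).

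Fix an ultrafilter along which the upper limit in (\ref{main}) is attained, and use the notation of Section 2.4. Let $Z^i_j\in\M_i$ be the projectors associated with $\Phi_i$. All these projectors commute. Put $K_j=\sum_iZ^i_j$. By Lemma \ref{asym} below,
\begin{equation}\label{sum}
\sum_i\Delta_n(\Phi_i)\leq\int_0^\infty\Tr V^*K_{j(s)}V\tau(s)\,ds+o(1).
\end{equation}

We claim that for pairwise distinct indices $i_1,i_2,\dots$
\begin{gather}
Z^{i_1}_1Z^{i_2}_2\cdots Z^{i_j}_jV\ \text{ vanishes on }\ker Q_j\qquad(j\leq r),\label{v1}\\
Z^{i_1}_{r+1}Z^{i_2}_{r+1}\cdots Z^{i_{d-1}}_{r+1}V=0.\label{v2}
\end{gather}
Property (\ref{v1}) follows by induction from Lemma \ref{step}, applied to $\M_{i_j}$ with $Q=Q_{j-1}$ and $Y=Z_1^{i_1}\cdots Z_{j-1}^{i_{j-1}}$.

To prove (\ref{v2}), note that the projector onto the span of the first two eigenvectors of $\sigma_n$ is at most $\sigma_n/\lambda_2\leq e^{\ell_r}\sigma_n$. Hence each $Z^i_{r+1}V$ vanishes on the range of the limit of these projectors, which is two-dimensional. It remains to show that each further factor enlarges the kernel, unless the kernel is already $\H_A$. Let $Y$ be the product of the factors taken so far and $Q\neq0$ the projector onto $(\ker YV)^\perp$. Let $j$ be the least index with $Q\Pi_j\neq0$. Then $Q\leq Q_{j-1}$, so that
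$$
e^{\ell_{j-1}}\Tr Q\sigma_n\to\Tr Q\vartheta_j>0 .
$$
Thus $e^{-\ell_r}=O(\Tr Q\sigma_n)$. By Lemma \ref{step}, the next factor adds to the kernel the support of the state $\lim Q\sigma_nQ/\Tr Q\sigma_n$. This proves (\ref{v2}).

Put $m=d-2$ and $q=N-m\geq1$. Let $E_j$ be the spectral projector of $K_j$ for the eigenvalues $\geq d-1$, so that $K_j\leq mI+qE_j$. The projector $E_j$ is the supremum of the products of $d-1$ projectors $Z^i_j$ with distinct $i$. Since $Z^i_j$ decreases in $j$, properties (\ref{v1}) and (\ref{v2}) give
\begin{equation}\label{count}
V^*E_jV\leq Q_j,\qquad V^*K_jV\leq mI+qQ_j
\end{equation}
for $j\leq\min\{r,d-1\}$ and for $j=r+1$. The only case not covered is $j=r=d$. So if $r<d$, or if $r=d$ and $\ell_d=\ell_{d-1}$, then (\ref{sum}), (\ref{count}) and Lemma \ref{asym} bound the l.h.s.\ of (\ref{main}) by $mJ+q\Jm$.

Assume now that $r=d$ and $\ell_d=-\ln\lambda_2>\ell_{d-1}$. Then $\sigma_0$ is pure and $\lambda_1>\eta_n>\lambda_2$. Hence
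\begin{equation}\label{const}
\tau(s)=\tau(0)\qquad\text{for }0\leq s<\ell_d .
\end{equation}
Consider the joint eigenspaces of the projectors $Z^i_j$. Suppose that $K_d\geq d-1$ and $K_1\geq d$ on such an eigenspace. Then we can choose $d-1$ indices with $Z_d^i=1$ there and one more index with $Z_1^i=1$. By (\ref{v1}) with $j=d$, this eigenspace is orthogonal to the range of $V$. On all the other eigenspaces
$$
K_j\leq mI+E_d+q(E_j-E_d),\qquad j\leq d .
$$
Put $G=V^*E_dV$ and $H=\sum_{j<d}(\ell_j-\ell_{j-1})Q_j=\int_0^\infty Q_{j(s)}ds$. Using the first inequality in (\ref{count}) for $j<d$ we obtain
\begin{equation}\label{key}
\int_0^{\ell_d}V^*K_{j(s)}V\,ds\leq m\ell_dI+qH+(\ell_d-q\ell_{d-1})G .
\end{equation}
For $s\geq\ell_d$ we have $V^*K_{j(s)}V\leq mI$ by (\ref{count}).

If $\ell_d\leq q\ell_{d-1}$, we drop the last term in (\ref{key}). Then (\ref{sum}), (\ref{const}) and Lemma \ref{asym} again give the bound $mJ+q\Jm$. If $\ell_d>q\ell_{d-1}$, we use $G\leq I$ and $H\leq\ell_{d-1}I$ to bound the r.h.s.\ of (\ref{key}) by $(m+1)\ell_dI$. In the same way this gives the bound $(m+1)J$. So (\ref{main}) holds in all cases.\smallskip

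B) We attain the two values $d-1$ and $d-2+(N-d+2)\theta$ separately, by sequences of the form (\ref{ex}) described in Lemma \ref{exl} below. In both examples $\gamma=I/d$, and $\psi_n$ is the pure state with vector $\varphi_n^{\otimes k}$, where $\varphi_n=\sqrt{1-x_n}\,|0\rangle+\sqrt{x_n}\,|1\rangle$.

\emph{First example.} Let $k=d-1$ and let $\H_A$ be the symmetric subspace of $k$ qubits. Take
$$
x_n=e^{-\theta n/k}/n,\qquad\omega=|k,k\rangle\langle k,k| .
$$
Since $x_n\to0$ and $e^{-n}=o(x_n^a)$ for $a<k$, the measurement $\Pi$ is given, for every ultrafilter, by the basis $|k,0\rangle,\dots,|k,k\rangle$. By (\ref{l4}) and (\ref{exm}),
$$
\Jm=-\lim_{n\to+\infty}\frac1n\ln\left((1-e^{-n})x_n^k+e^{-n}/d\right)=\theta .
$$
Give one qubit to each of the first $k$ receivers and a fixed state to the others. Lemma \ref{exl} with $P_n=I-|\varphi_n\rangle\langle\varphi_n|$ shows that $\Delta_n(\Phi_i)\to1$ for $i\leq k$. So $J=1$ and the total jump is $d-1$. If $d=2$, sending the outcome of $\Pi$ to all receivers attains the second value $N\theta$.

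\emph{Second example.} Let $d\geq3$ and $k=d-2$. Let $\H_A$ be the direct sum of the symmetric subspace of $k$ qubits and the span of a unit vector $f$. Take
$$
x_n=1/n,\qquad\omega=(1-\theta)|k,k\rangle\langle k,k|+\theta|f\rangle\langle f| .
$$
Now $\Pi$ is given by the basis $|k,0\rangle,\dots,|k,k\rangle,f$, and (\ref{l4}), (\ref{exm}) again yield $\Jm=\theta$. Embed $\H_A$ into $(\mathbb C^3)^{\otimes N}$ by sending a symmetric vector $v$ to $v\otimes|0\rangle^{\otimes(N-k)}$ and $f$ to $|2\rangle^{\otimes N}$. Apply Lemma \ref{exl} with $P_n=I-|\varphi_n\rangle\langle\varphi_n|$ for the first $k$ receivers and with $P_n=|2\rangle\langle2|$ for the others. It shows that $J=1$ and that the total jump is at least $k+(N-k)\theta$.

By part A, the better of the two constructions gives equality in (\ref{main}). To make the marginals equal, apply a uniformly random cyclic shift to the outputs and tell each receiver which output it holds. Every marginal becomes $\Phi=\frac1N\bigoplus_i\Phi_i$, and $N\Delta_n(\Phi)=\sum_i\Delta_n(\Phi_i)$. $\Box$

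\begin{lemma}\label{asym}
In the setting of Section 2.4 assume that $J<+\infty$. Then for any channel or POVM $\Phi$ and any POVM $M$
\begin{align}
\Delta_n(\id)&=\int_0^\infty\Tr\tau(s)\,ds+o(1),\label{l1}\\
\Delta_n(\Pi)&\geq\int_0^\infty\Tr Q_{j(s)}\tau(s)\,ds+o(1),\label{l2}\\
\Delta_n(\Phi)&\leq\int_0^\infty\Tr V^*Z_{j(s)}V\tau(s)\,ds+o(1),\label{l3}\\
\Delta_n(M)&\leq\Delta_n(\Pi)+o(1).\label{l4}
\end{align}
\end{lemma}

\emph{Proof.} By Weyl's perturbation inequality, the eigenvalues of $\sigma_n$ below $\eta_n$ are exactly those which tend to zero. Hence $(I-R(0))\ln\sigma_n\to\Pi_1\ln\sigma_0$. Moreover, $\int_0^\infty R(s)ds=-R(0)\ln\sigma_n$. Together with the continuity of the von Neumann entropy this gives (\ref{l1}).

Choose $c\geq1$ with $\rho_0\leq c\sigma_0$ and put $T_n=-\ln\eta_n$. For any effect $X$ on $\H_A$ we have
\begin{equation}\label{small}
\Tr X\rho_n\leq c(\eta_n+\Tr X\sigma_n).
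\end{equation}
In particular, $\Tr\tau(s)\leq c(d+1)\eta_n$ for all $s$. So the interval $[0,T_n]$ contributes $o(1)$ to the integrals in the statement.

Let $s\geq T_n$ and let $X$ be an effect with $\Tr X\sigma_n\leq e^{-s}$. If $\lambda$ is the least eigenvalue of $\sigma_n$ with $\lambda\geq e^{-s}$, then $I-R(s)\leq\sigma_n/\lambda$. Therefore
$$
\|X^{1/2}(I-R(s))\rho_n^{1/2}\|_2\leq(e^{-s}/\lambda)^{1/2}\leq g(s)\doteq\sum_{k=1}^de^{-|s+\ln\lambda_k|/2}.
$$
So the square roots of $\Tr X\rho_n$ and $\Tr X\tau(s)$ differ by at most $g(s)$. Both roots are at most $\sqrt{c(d+1)\eta_n}$ by (\ref{small}). Hence
\begin{equation}\label{cut}
|\Tr X\rho_n-\Tr X\tau(s)|\leq2\sqrt{c(d+1)\eta_n}\;g(s).
\end{equation}
Since $\int g(s)ds\leq4d$, the integral of the r.h.s.\ is $o(1)$.

The outcome distributions of $\Pi$ in the states $\rho_0$ and $\sigma_0$ are concentrated at $j=1$, and $\Tr\Pi_j\sigma_n\leq e^{-\ell_{j-1}}$. So, up to terms $o(1)$,
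$$
\Delta_n(\Pi)=-\sum_{j}(\Tr\Pi_j\rho_n)\ln\Tr\Pi_j\sigma_n\geq\sum_j\ell_{j-1}\Tr\Pi_j\rho_n=\int_0^\infty\Tr Q_{j(s)}\rho_n\,ds .
$$
As $\Tr Q_{j(s)}\sigma_n\leq e^{-s}$, estimate (\ref{cut}) gives (\ref{l2}).

For $s\geq\ln c$ we have $F_0^\Phi(s)=0$ and, by (\ref{small}), $F^\Phi_n(s)\leq c\eta_n$. So (\ref{tail}) implies
\begin{equation}\label{Tn}
\Delta_n(\Phi)=\int_{T_n}^\infty F_n^\Phi(s)ds+o(1).
\end{equation}
Let $\varepsilon>0$. We claim that there is a constant $b>0$ such that for all $j\leq r+1$ and all effects $P\in\M$
\begin{equation}\label{unif}
\Tr V^*PV\sigma_n\leq e^{-\ell_{j-1}-b}\quad\Rightarrow\quad V^*PV\leq V^*Z_jV+\varepsilon I .
\end{equation}
Indeed, fix $j$ and let $\kappa_n$ be the infimum of $e^{\ell_{j-1}}\Tr V^*PV\sigma_n$ over the effects violating the second inequality. If $\kappa_n\to0$, there are violating effects $P_n$ whose weak limit $P$ satisfies $P\leq Z_j$. This is impossible, because $V^*P_nV\to V^*PV$ in norm on the finite-dimensional space $\H_A$. So $\lim\kappa_n>0$, which proves the claim.

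Let $s\geq T_n$ and $s\geq\ell_{j(s)-1}+b$. Applying (\ref{opt}), (\ref{cut}) and (\ref{unif}) to an optimal effect in (\ref{F}), we get
$$
F_n^\Phi(s)\leq\Tr V^*Z_{j(s)}V\tau(s)+\varepsilon\,\Tr\tau(s)+2\sqrt{c(d+1)\eta_n}\;g(s).
$$
The remaining $s\geq T_n$ form a set of measure at most $(r+1)b$, on which $F_n^\Phi(s)\leq c\eta_n$. By (\ref{Tn}) and (\ref{l1}) we obtain (\ref{l3}) with the extra term $\varepsilon J$, where $\varepsilon$ is arbitrary.

For a POVM the algebra $\M$ is commutative. Apply Lemma \ref{step} successively with $Q=Q_{j-1}$ and $Y=Z_{j-1}$, where $Z_0=I$. It shows that $Z_jV$ vanishes on $\ker Q_j$ for $j\leq r$. Since $Z_{r+1}\leq Z_r$, we have $V^*Z_jV\leq Q_j$ for all $j$. So (\ref{l4}) follows from (\ref{l2}) and (\ref{l3}). $\Box$

\begin{lemma}\label{exl}
Let $\{\psi_n\}$ be a convergent sequence of pure states on a separable space, and let $\omega$ and $\gamma$ be states with $\omega\leq c\gamma$ for some $c$. Put
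\begin{equation}\label{ex}
\sigma_n=(1-e^{-n})\psi_n+e^{-n}\gamma,\qquad\rho_n=(1-1/n)\sigma_n+\omega/n .
\end{equation}
Then for every channel or POVM $\Phi$
\begin{equation}\label{exu}
\Delta_n(\Phi)\leq\frac1nD(\Phi(\omega)\|\Phi(\sigma_n))\leq1+\frac{\ln c}n .
\end{equation}
If $P_n$ are effects with $\Tr P_n\Phi(\psi_n)=0$ and $\Tr P_n\Phi(\omega)\to a$, then $\liminf_n\Delta_n(\Phi)\geq a$. If $\Pi$ is a finite projective measurement whose outcome in the state $\sigma_0$ is certain, then
\begin{equation}\label{exm}
\Delta_n(\Pi)=-\frac1n\sum_j(\Tr\Pi_j\omega)\ln\Tr\Pi_j\sigma_n+o(1).
\end{equation}
\end{lemma}

\emph{Proof.} Here $\rho_0=\sigma_0$. So (\ref{exu}) follows from convexity and the inequality $\omega\leq ce^n\sigma_n$. The effect $P_n$ has probability $p_n=(a+o(1))/n$ in the state $\Phi(\rho_n)$ and at most $e^{-n}$ in the state $\Phi(\sigma_n)$. By monotonicity of the relative entropy, $\Delta_n(\Phi)\geq np_n-h(p_n)\to a$, where $h$ is the binary entropy. Relation (\ref{exm}) holds because the Shannon entropies of $\Pi(\rho_n)$ and $\Pi(\sigma_n)$ tend to zero. $\Box$\medskip

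Jumps like (\ref{qubit}) can be divided among the receivers, but their total cannot grow.

\begin{proposition}\label{p1}
Let $\dim\H_A<+\infty$ and $\supp\rho_n\subseteq\supp\sigma_0$ for all $n$ (for example, $\rho_n=\rho_0$). Then for any compatible channels $\Phi_1,\dots,\Phi_N$
$$
\limsup_{n\to+\infty}\sum_{i=1}^N\Delta_n(\Phi_i)\leq J .
$$
\end{proposition}

\emph{Proof.} We may assume that $d\geq2$ and $J<+\infty$. Make $\sigma_n$ invertible and choose $\U$ as in the proof of Theorem \ref{t1}. Put $W_i=\prod_{k\neq i}(I-Z_1^k)$. By Lemma \ref{step} each $Z^k_1V$ vanishes on $\supp\sigma_0$, so $W_iV\rho_n=V\rho_n$.

For $s\geq T_n$ let $P_i\in\M_i$ be an optimal effect for $F_n^{\Phi_i}(s)$ and let $X_i=V^*P_iW_iV$. By (\ref{opt}),
$$
F_n^{\Phi_i}(s)\leq\Tr X_i\rho_n,\qquad\Tr X_i\sigma_n\leq\Tr V^*P_iV\sigma_n\leq e^{-s}\leq\eta_n .
$$
Any weak limit of such effects $P_i$ is at most $Z^i_1$. As in the proof of (\ref{unif}), it follows that for any $\varepsilon>0$ we have $X_i\leq V^*Z_1^iW_iV+\varepsilon I$ uniformly in $s\geq T_n$. The projectors $Z^i_1W_i$ are mutually orthogonal, so $\sum_iX_i\leq(1+N\varepsilon)I$. Now (\ref{Tn}), (\ref{cut}) and (\ref{l1}) give $\lim\sum_i\Delta_n(\Phi_i)\leq(1+N\varepsilon)J$. $\Box$

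\subsection{Infinite-dimensional input}

\begin{theorem}\label{t2}
On an infinite-dimensional separable Hilbert space there are sequences $\{\rho_n\}$ and $\{\sigma_n\}$ of states of rank at most two, converging to the same pure state, such that
\begin{itemize}
\item $J=1$ and $J(M)=0$ for every POVM $M$;
\item for every $N$ there is an $N$-extendible channel $\Phi_N$ with three-dimensional output such that $\lim_n\Delta_n(\Phi_N)=1$.
\end{itemize}
\end{theorem}

\emph{Proof.} Take an orthonormal basis consisting of vectors $e_{N,k}$, $N\geq1$, $0\leq k<N$, ordered lexicographically, and one more vector $f$ placed after all of them. The numbers
$$
a_{N,k}\doteq1-\frac{N-k}{(N!)^2}
$$
increase strictly in this order from $a_{1,0}=0$, and they are less than $1$. Put
$$
\xi_n\doteq n^{-1}f+\sum_{N,k}\binom Nk^{1/2}2^{-N(N-k)}\,n^{-a_{N,k}}\,e_{N,k}.
$$
The series converges, since $\sum_N[(1+4^{-N})^N-1]<+\infty$.

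Let $e$ be a basis vector and $a$ its exponent ($a=1$ for $f$). Let $Q_e$ be the projector onto the closed span of $e$ and all later basis vectors. By dominated convergence, $n^aQ_e\xi_n$ tends to a positive multiple of $e$. In particular, the pure states $\psi_n$ with vectors $\xi_n/\|\xi_n\|$ converge. Define $\rho_n$ and $\sigma_n$ by (\ref{ex}) with $\omega=\gamma=|f\rangle\langle f|$. Then $J\leq1$, and for every basis vector $e$
\begin{equation}\label{flag}
\frac{Q_e\sigma_nQ_e}{\Tr Q_e\sigma_n}\to|e\rangle\langle e|,\qquad n^{-2}=O(\Tr Q_e\sigma_n).
\end{equation}

Fix $N$. Let $W$ be the partial isometry into $(\mathbb C^2)^{\otimes N}\subset(\mathbb C^3)^{\otimes N}$ which sends $e_{N,k}$ to $|N,k\rangle$, the vector $f$ to $|N,N\rangle=|1\rangle^{\otimes N}$, and all other basis vectors to zero. By the binomial formula,
$$
W\xi_n=n^{-1}v_n^{\otimes N},\qquad v_n\doteq2^{-N}n^{1/(N!)^2}|0\rangle+|1\rangle .
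$$
All $N$ marginals of the channel
$$
\varrho\mapsto W\varrho W^*+[\Tr(I-W^*W)\varrho]\,|2\rangle\langle2|^{\otimes N}
$$
are equal; denote them by $\Phi_N$. Let $P_n$ be the projector onto the orthogonal complement of $v_n$ in $\mathbb C^2$. Then $\Tr P_n\Phi_N(\psi_n)=0$. Since $v_n/\|v_n\|\to|0\rangle$ and $\Phi_N(\omega)=|1\rangle\langle1|$, we have $\Tr P_n\Phi_N(\omega)\to1$. By Lemma \ref{exl}, $\Delta_n(\Phi_N)\to1$, and hence $J=1$.

Now let $M$ be a POVM. Fix any free ultrafilter and put $Z=Z[n^{-2}]$. Suppose that $ZV$ vanishes on all basis vectors preceding $e$. Since $\M$ is commutative, (\ref{flag}) allows us to apply Lemma \ref{step} with $Y=Z$ and $Q=Q_e$. This gives $ZVe=0$. By induction $ZV$ vanishes on all the $e_{N,k}$, and then also on $f$.

The probability measure $M(\omega)$ has a density $h_n\leq e^n$ with respect to $M(\sigma_n)$. By Markov's inequality the set $\Omega_n=\{h_n>n^3\}$ has $M(\sigma_n)$-measure at most $n^{-3}$. So the weak limit of the projectors $\widetilde M(\Omega_n)$ is at most $Z$, whence $\langle f|M(\Omega_n)|f\rangle\to0$. By (\ref{exu}),
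$$
\Delta_n(M)\leq\frac1n\int\ln h_n\,dM(\omega)\leq\frac{3\ln n}n+\langle f|M(\Omega_n)|f\rangle\to0 .
$$
As the ultrafilter is arbitrary, $J(M)=0$. $\Box$\medskip

The channel in Theorem \ref{t2} has to depend on $N$. This is a special case of the following result, in which the receivers need not be identical.

\begin{theorem}\label{t3}
Let $\H_A$ be separable and let $\Phi_1,\Phi_2,\dots$ be channels such that $\Phi_1,\dots,\Phi_N$ are compatible for every $N$. Then for any convergent sequences of states with $D(\rho_0\|\sigma_0)<+\infty$
$$
\limsup_{i\to+\infty}J(\Phi_i)\leq\Jm .
$$
\end{theorem}

\emph{Proof.} Let $0<c<\limsup_iJ(\Phi_i)$ and $0<\delta<1/3$. After passing to a subfamily we may assume that $J(\Phi_i)>c$ for all $i$. We consider only those $i$ for which $\sum_{k\geq i}e^{-\delta k}\leq1$. By (\ref{tail+}) and the monotonicity of (\ref{F}) in $s$, there are integers $n_i,k_i\geq i$ such that
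$$
\sum_{k=i}^{k_i}F_{n_i}^{\Phi_i}(k)>c .
$$

We first combine the corresponding tests of the $i$-th receiver into one measurement. Put $\alpha=\Phi_i(\rho_{n_i})$ and $\beta=\Phi_i(\sigma_{n_i})$. Let $P_k$ be the support projector of $(\alpha-e^k\beta)_+$ and let
$$
G\doteq\sum_{k=i}^{k_i}e^{(1-\delta)k}P_k .
$$
By (\ref{opt}) we have $\Tr G\beta\leq1$. Let $S_k$ be the spectral projector of $G$ for the interval $(e^{(1-2\delta)k},+\infty)$. Then
$$
\Tr S_k\beta\leq e^{-(1-2\delta)k},\qquad(I-S_k)P_k(I-S_k)\leq e^{-\delta k}I .
$$
The second inequality gives $\|P_k\alpha^{1/2}\|_2\leq\|S_k\alpha^{1/2}\|_2+e^{-\delta k/2}$. Both norms are at most $1$, so $\Tr S_k\alpha\geq\Tr P_k\alpha-2e^{-\delta k/2}$. Therefore
\begin{equation}\label{Sk}
\Tr S_k(\alpha-e^s\beta)\geq F_{n_i}^{\Phi_i}(k)-3e^{-\delta k/2}\qquad\text{for }s\leq(1-3\delta)k .
\end{equation}
The projectors $S_i,\dots,S_{k_i}$ commute. Measuring them at the output of $\Phi_i$ defines a POVM $M_i$ on $\H_A$ with finitely many outcomes.

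By compatibility, for every $N$ the POVMs $M_i$ with $i\leq N$ have a joint POVM. Weak limits of these joint POVMs along a free ultrafilter in $N$ define a consistent family of POVMs on the finite products of the outcome sets. By Kolmogorov's extension theorem (applied in each input state) there is a single POVM $M$ having all the $M_i$ as marginals.

The function $F^M_{n_i}(s)$ dominates the l.h.s.\ of (\ref{Sk}). Integrating over the interval from $(1-3\delta)(k-1)$ to $(1-3\delta)k$ and summing over $k$, we obtain
$$
\int_{(1-3\delta)(i-1)}^\infty F^M_{n_i}(s)ds\geq(1-3\delta)\Big(c-3\sum_{k\geq i}e^{-\delta k/2}\Big).
$$
Since $n_i\to+\infty$, relation (\ref{tail+}) gives $\Jm\geq J(M)\geq(1-3\delta)c$. It remains to let $\delta\to0$ and $c\to\limsup_iJ(\Phi_i)$. $\Box$

\begin{thebibliography}{99}

\bibitem{Sh1} M.E. Shirokov, ``New monotonicity property of the quantum relative entropy'', arXiv:2212.07999.

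\bibitem{Sh2} M.E. Shirokov, ``Lower semicontinuity of the relative entropy disturbance and its corollaries'', arXiv:2302.04809.

\bibitem{Weis} S. Weis, ``Information topologies on non-commutative state spaces'', J. Convex Anal. 21, 339--399 (2014).

\bibitem{Bar} H. Barnum, C.M. Caves, C.A. Fuchs, R. Jozsa, B. Schumacher, ``Noncommuting mixed states cannot be broadcast'', Phys. Rev. Lett. 76, 2818--2821 (1996).

\bibitem{LW} M. Lemm, M.M. Wilde, ``Information-theoretic limitations on approximate quantum cloning and broadcasting'', arXiv:1608.07569.

\bibitem{Chi} G. Chiribella, ``On quantum estimation, quantum cloning and finite quantum de Finetti theorems'', arXiv:1010.1875.

\bibitem{BPH} F.G.S.L. Brand\~ao, M. Piani, P. Horodecki, ``Generic emergence of classical features in quantum Darwinism'', arXiv:1310.8640.

\bibitem{QR} X.-L. Qi, D. Ranard, ``Emergent classicality in general multipartite states and channels'', Quantum 5, 555 (2021).

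\bibitem{Kn} P.A. Knott, T. Tufarelli, M. Piani, G. Adesso, ``Generic emergence of objectivity of observables in infinite dimensions'', arXiv:1802.05719.

\bibitem{Fr} P.E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality'', arXiv:2208.12194.

\bibitem{Jen} A. Jen\v{c}ov\'a, ``Recoverability of quantum channels via hypothesis testing'', arXiv:2303.11707.

\bibitem{Sid} V. Siddhu, ``Entropic singularities give rise to quantum transmission'', Nat. Commun. 12, 5750 (2021).

\bibitem{SD} S. Singh, N. Datta, ``Detecting positive quantum capacities of quantum channels'', npj Quantum Inf. 8, 50 (2022).

\bibitem{Fl} H. Flanders, ``On spaces of linear transformations with bounded rank'', J. London Math. Soc. 37, 10--16 (1962).

\bibitem{BBD} L. Blume, A. Brandenburger, E. Dekel, ``Lexicographic probabilities and equilibrium refinements'', Econometrica 59, 81--98 (1991).

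\end{thebibliography}

\end{document}
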